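# Writing Behind Every Window: The Price of Local Cost Constraints in Two and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution matcher usually meets its cost budget on average. We determine what is lost when the budget must hold in every translate of a window of $A$ sites in an array. The alphabet is finite, and the budget lies strictly between the least cost and the mean cost of the target pmf. The loss is measured in Kullback-Leibler distance per symbol, which for a uniform target is the loss in capacity. Its exponent depends on the shape of the window: the loss is $\Theta(A^{-2/3}\log A)$ for squares, $\Theta(A^{-3/5})$ for discs, and $\Theta(A^{-4/7})$ for three-dimensional balls. For every finite window in every dimension, one equation for the Fourier transform of the window determines the loss within a factor $O(\log A)$. A noise shaping algorithm attains the general upper bound, and it attains the optimal order for squares.

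## I. Introduction

Böcherer, Altenbach, Malsbender and Mathar [1] encode a text into the slats that shade a building. The slats should look random, and they may cover at most 33% of the facade so that the rooms do not become dark. The codes of [1] meet this budget on average and approach the best possible distance to the uniform probability mass function (pmf).

The light in a room, however, depends only on the slats in front of it. If the positions of the rooms are not fixed in advance, the design criteria become the following.

- **W1.** The array of slats should be as close as possible to an independent and identically distributed (iid) target.
- **W2.** The budget must hold in a window of prescribed shape, wherever that window is placed.

Criterion W2 also describes local limits on power or heat. For sequences, such constraints have been enumerated by transfer matrices [2], encoded efficiently [3], and used to approximate average constraints [4]. Two-dimensional versions arise in phase-change and crossbar memories [5], [6]. Nagy and Zeger [7] found the asymptotic capacity of a sparse relative, in which every one is surrounded by a large convex region of zeros.

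For a budget proportional to the window size $A$, lowering the mean cost and applying Hoeffding's inequality bounds the loss by $O(\sqrt{\log A/A})$. We know of no earlier determination of the true order for squares or discs. In this work we find both orders, and we find the loss of every window up to a logarithmic factor.

Several ideas come from elsewhere. The contrast between rectangles and discs is classical in discrepancy theory [8]. Our converse for rectangles adapts the Riesz products of Halász [9] and Temlyakov [10], and its logarithm is a relative of the one in Talagrand's small ball theorem for the Brownian sheet [11]. The algorithm combines spectral shaping by linear prediction [12], error diffusion [13], and the helical ordering of [14]. The construction for discs is in the spirit of the entropy method [15] and of the link between metric entropy and Gaussian small balls [16]. Since our variables are neither symmetric nor Gaussian, it uses a resampling argument in place of those tools.

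## II. Approach

### A. Problem Modelling

Let $\boldsymbol t$ be a positive target pmf on a finite alphabet, and let $\boldsymbol w$ be the vector of costs. Throughout, the budget $S$ satisfies
$$w_{\min}<S<\boldsymbol w^T\boldsymbol t .$$
We scale the costs so that $w_{\max}-w_{\min}=1$. Logarithms are natural.

Under an average constraint, the pmf closest to $\boldsymbol t$ in Kullback-Leibler (KL) distance is $p_i^*\propto t_ie^{-\lambda w_i}$, where $\lambda>0$ is fixed by $\boldsymbol w^T\boldsymbol p^*=S$ [1]. Write $\mathsf D(S)=\mathrm D(\boldsymbol p^*\Vert\boldsymbol t)$, and let $\sigma^2>0$ be the variance of the cost under $\boldsymbol p^*$.

A *window* is a finite set $K\subset\mathbb Z^d$ with $A=|K|\ge2$. Consider arrays $\mathbf X$ of symbols on $\Lambda=\{0,\dots,L-1\}^d$, and put $N=L^d$. Denote by $X(y)$ the cost at site $y$ minus $S$. The array is *admissible* if
$$(MX)(z):=\frac1A\sum_{y\in K}X(z+y)\le0\qquad\text{whenever }z+K\subset\Lambda .$$
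The *loss* of the window is
$$\Delta(K)=\lim_{L\to\infty}\frac1N\min_P\mathrm D(P\Vert\boldsymbol t^N)-\mathsf D(S),\tag{1}$$
where $P$ ranges over the pmfs on admissible arrays.

The minimum equals $-\log\boldsymbol t^N(\text{admissible})$. This is superadditive over boxes and at most $N\log(1/t_{\min})$, so the limit exists. For uniform $\boldsymbol t$, the capacity of the constraint is $\mathrm H(\boldsymbol p^*)-\Delta(K)$.

We describe the window by
$$\hat k(\xi)=\frac1A\sum_{y\in K}e^{2\pi i\langle\xi,y\rangle},\qquad
\Phi(\delta)=\int_{[-1/2,1/2]^d}\log\Bigl(1+\frac{|\hat k(\xi)|^2}{\delta}\Bigr)\,\mathrm d\xi .$$
Let $\varepsilon_K$ be the unique positive solution of
$$\Phi(\varepsilon_K)=\varepsilon_K .\tag{2}$$
Since $|\hat k|\le1$ and $\int|\hat k|^2=1/A$, concavity of the logarithm gives
$$\frac{\log(1+1/\delta)}A\le\Phi(\delta)\le\frac1{A\delta},\qquad\text{hence}\qquad\frac{\log2}A\le\varepsilon_K\le A^{-1/2}.\tag{3}$$

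### B. Matching by Noise Shaping

For $|m|\le\sigma^2$, define the pmf
$$p_m(i)=p_i^*\bigl(1+m(w_i-S)/\sigma^2\bigr).$$
Its mean cost is $S+m$, and
$$\mathrm D(\boldsymbol p_m\Vert\boldsymbol p^*)\le\chi^2(\boldsymbol p_m\Vert\boldsymbol p^*)=m^2/\sigma^2 .\tag{4}$$
The algorithm varies $m$ from site to site to cancel those past fluctuations that the window can see.

Number the sites row by row, $j(y)=y_1+y_2L+\dots+y_dL^{d-1}$, and put $k_L(\zeta)=A^{-1}\sum_{y\in K}\zeta^{j(y)}$. Fix $\delta>0$. By the Fejér-Riesz factorization,
$$1+|k_L(\zeta)|^2/\delta=e^{\Phi_L}/|q(\zeta)|^2,\qquad|\zeta|=1.\tag{5}$$
Here $q(\zeta)=1+q_1\zeta+\cdots$ is the reciprocal of a real polynomial without zeros in the closed unit disc, and $\Phi_L$ is the mean of the logarithm of the left-hand side.

**Algorithm 1.**

Set $\tau=2\sqrt{\delta\Phi(\delta)\log A}$, and set $\nu_j=0$ for $j<0$.

**for** $j=0,\dots,N-1$

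1. Set $m_j=-\tau+\sum_{i\ge1}q_i\nu_{j-i}$.
2. Let $\bar m_j$ be $m_j$ clipped to $[-\sigma^2,\sigma^2]$.
3. Draw symbol $j$ from $\boldsymbol p_{\bar m_j}$.
4. Set $\nu_j=X(j)-\bar m_j$.

**finally** overwrite every violated window with a cheapest symbol.

### C. Asymptotic Loss

The constants in $\lesssim$ and $\asymp$ depend only on $\boldsymbol t,\boldsymbol w,S,d$, and in Proposition 3(a) also on $\kappa$.

**Proposition 1.** *Every window satisfies*
$$\max\Bigl\{A^{-2/3},\ \frac{\varepsilon_K}{\log A}\Bigr\}\lesssim\Delta(K)\lesssim\varepsilon_K\sqrt{\log A}.$$
*For large $A$, Algorithm 1 with $\delta=\varepsilon_K$ attains the upper bound as $L\to\infty$.*

**Proposition 2.** *If $K$ is an axis-parallel $a\times b$ rectangle with $2\le a\le b$, then*
$$A^{-2/3}\log a\lesssim\Delta(K)\lesssim A^{-2/3}\log b .$$
*In particular, $\Delta(K)\asymp A^{-2/3}\log A$ for squares. For large $A$, Algorithm 1 with $\delta=A^{-2/3}$ attains the upper bound as $L\to\infty$. For axis-parallel boxes in dimension $d\ge3$,*
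$$\Delta(K)\lesssim A^{-2/3}(\log A)^{(2d-1)/3}.$$

**Proposition 3.** *(a) Let $d\ge2$, and suppose that $|K\triangle(K+e)|\le\kappa A^{1-1/d}$ for each coordinate vector $e$. Then*
$$\Delta(K)\lesssim A^{-(d+1)/(2d+1)} .$$
*(b) If $d\in\{2,3\}$ and $K=\{y\in\mathbb Z^d:|y|\le n\}$ is a Euclidean ball, then $\Delta(K)\asymp A^{-(d+1)/(2d+1)}$.*

The proofs are given in Section IV. We do not determine the leading constants, nor the exact logarithmic factor for general windows or for boxes with $d\ge3$.

## III. Writing to a Facade

### A. The Slats

The facade of [1] has two narrow slat types, one wide type, and a uniform target. After shifting and scaling, $\boldsymbol w=(0,0,1)^T$ and $S\approx0.2023$. Criterion W2 allows at most $SA$ wide slats in each window. An average constraint permits $1.524$ bits per slat, and W2 lowers this by $\Delta(K)/\log2$.

Algorithm 1 places a wide slat with probability $S+\bar m_j$, and otherwise chooses fairly between the narrow types. Before the final overwriting, each pmf is a function of the preceding slats, which is the form an arithmetic matcher needs. With the parameters of Propositions 1 and 2, the overwriting affects an expected fraction $O(A^{-2})$ of the slats. We analyze the resulting pmf, not a finite-precision encoder and decoder.

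### B. Choice of the Window

| Window | Loss |
|---|---|
| square | $\Theta(A^{-2/3}\log A)$ |
| cube, any fixed $d\ge3$ | $A^{-2/3+o(1)}$ |
| disc | $\Theta(A^{-3/5})$ |
| ball, $d=3$ | $\Theta(A^{-4/7})$ |
| set with all nonzero differences distinct | $A^{-1/2+o(1)}$ |

In the last case $\int|\hat k|^4\le2/A^2$. By the Paley-Zygmund inequality, $|\hat k|^2\ge1/(2A)$ on a set of measure at least $1/8$. Then (2) and (3) give $\varepsilon_K\asymp A^{-1/2}$, and Proposition 1 applies.

The lattice points in the dilates of any fixed convex body satisfy the hypothesis of Proposition 3(a). Among planar convex shapes, the disc therefore has the largest order of loss. By Proposition 1, the square is within a logarithm of the least loss of any window of its size.

## IV. Analysis

Subsection A rewrites the loss. Subsections B and C give two lower and two upper bounds, and Subsections D to F deduce the propositions.

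Write $\mu=\boldsymbol p^{*N}$. Inner products and norms of arrays are Euclidean. We use two standard estimates for a deterministic vector $v$. If the $\nu_j$ are martingale differences, each conditionally confined to an interval of length 1, then the Azuma-Hoeffding bounds are
$$\mathbb Ee^{s\langle v,\nu\rangle}\le e^{s^2\|v\|^2/8},\qquad\Pr\{\pm\langle v,\nu\rangle\ge x\}\le e^{-2x^2/\|v\|^2}.\tag{6}$$
They apply to $\nu=X$ under $\mu$. By Jensen's inequality, they also hold for conditional expectations of $\langle v,\nu\rangle$. Next, under $\mu$ we have $\mathbb E\langle v,X\rangle^2=\sigma^2\|v\|^2$ and $\mathbb E\langle v,X\rangle^4\lesssim\|v\|^4$, so
$$\mathbb E|\langle v,X\rangle|\asymp\|v\| .\tag{7}$$

### A. Operating Points

Since $\log(p_i^*/t_i)=\mathsf D(S)-\lambda(w_i-S)$, every pmf $P$ on arrays satisfies the identity of [1, Lemma 2]:
$$J(P):=\frac{\mathrm D(P\Vert\boldsymbol t^N)}N-\mathsf D(S)=\frac{\mathrm D(P\Vert\mu)-\lambda\,\mathbb E_P\langle\mathbf 1,X\rangle}N .\tag{8}$$

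**Lemma 1.** *(a) The limit (1) is unchanged if $\Lambda$ is regarded as a torus and all $N$ translates of $K$ are constrained.*

*(b) Let $A\ge3$. Suppose that for infinitely many $L$ there is a pmf $P$, on the box or the torus, with $J(P)\le\gamma$ under which each window is violated with probability at most $4A^{-3}$. Then $\Delta(K)\le\gamma+O(1/A)$.*

*Proof.* Suppose that an expected fraction at most $\pi\le1/2$ of the symbols of a random array is changed. By Fano's inequality, the entropy per site falls by $O(\pi\log(1/\pi))$ at most. The cross entropy per site with respect to $\boldsymbol t$ changes by $O(\pi)$. Hence $J$ rises by $O(\pi\log(1/\pi))$ at most.

For (a), arrays admissible on the torus are admissible on the box. Conversely, overwrite a boundary layer of thickness $\operatorname{diam}K$ with a cheapest symbol. No cost increases, every window that wraps around lies in this layer, and $\pi\to0$.

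For (b), overwrite the violated windows with a cheapest symbol. The result is admissible, and we may take $\pi=4A^{-2}$. ∎

Except in Lemma 4, we now work on the torus. There $M$ is a convolution whose Fourier multiplier has modulus $|\hat k|$, and its adjoint is
$$(M^*h)(y)=A^{-1}\sum_{x\in K}h(y-x).$$
Let $P_L$ be $\boldsymbol t^N$ conditioned on admissibility, and put $\Delta_L=J(P_L)$, so that $\Delta_L\to\Delta(K)$. Admissible arrays satisfy $\langle\mathbf1,X\rangle=\langle\mathbf1,MX\rangle\le0$. Both terms in (8) are therefore nonnegative, and translation invariance gives
$$\mathrm D(P_L\Vert\mu)\le N\Delta_L,\qquad\mathbb E_{P_L}|MX(z)|\le\Delta_L/\lambda\quad\text{for all }z.\tag{9}$$

### B. Two Lower Bounds

**Lemma 2.** *Every window satisfies $\Delta(K)\gtrsim A^{-2/3}$.*

*Proof.* Order the sites lexicographically. Let $D_y$ be the expected KL distance from $\boldsymbol p^*$ of the law of symbol $y$ given all earlier symbols, under $P_L$. By the chain rule, $\sum_yD_y\le N\Delta_L$.

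Let $K'$ consist of the last $\ell=\lceil A^{2/3}\rceil$ points of $K$. For large $L$, averaging gives a translate $z+K$ that does not wrap around and satisfies
$$\sum_{y\in z+K'}D_y\le2\ell\Delta_L .$$
Compare the law on $z+K$ with the law obtained by redrawing the symbols on $z+K'$ iid from $\boldsymbol p^*$. By the chain rule and convexity, their KL distance is at most $2\ell\Delta_L$. By Pinsker's inequality, their total variation distance is at most $\sqrt{\ell\Delta_L}$.

Under the second law, condition on the symbols that were kept. The window sum $V=A\,MX(z)$ is then a constant plus $\ell$ centered iid terms, so $\mathbb EV^2\ge\ell\sigma^2$ and $\mathbb EV^4\lesssim(\mathbb EV^2)^2$. The Paley-Zygmund inequality gives $\Pr\{|V|\ge c\sqrt\ell\}\ge c$ for a constant $c>0$. By (9),
$$A\Delta_L/\lambda\ge c\sqrt\ell\,\bigl(c-\sqrt{\ell\Delta_L}\bigr).$$
Hence $\Delta_L\gtrsim\min\{1/\ell,\sqrt\ell/A\}\asymp A^{-2/3}$. ∎

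Lemma 2, (3) and the bound $\Delta(K)\le\log(1/t_{\min})$ settle the propositions for bounded $A$. From now on $A$ is large.

The next lemma lets us test the constraint on an unconstrained iid array.

**Lemma 3.** *Let $\mathbf X\sim\mu$ and $\alpha,\beta>0$. Suppose that for infinitely many $L$ there is an array $h=h(\mathbf X)$, with all entries at least $-1$, such that $v=M^*h$ satisfies*
$$\mathbb E\langle v,X\rangle\ge\alpha N,\qquad\mathbb E\|v\|^2\le\beta N .$$
*Then $\Delta(K)\gtrsim\min\{\alpha,\alpha^2/\beta\}$.*

*Proof.* Marton's transportation inequality [17], [18] states that a product measure $\mu$ and any pmf $P$ have a coupling $\mathbf X\sim\mu$, $\mathbf Y\sim P$ with
$$\mathbb E\sum_y\Pr\{\mathbf X_y\ne\mathbf Y_y\mid\mathbf X\}^2\le2\,\mathrm D(P\Vert\mu).$$
Take $P=P_L$. Since $1+h\ge0$ and $MY\le0$,
$$\langle v,Y\rangle=\langle h,MY\rangle\le-\langle\mathbf1,MY\rangle .$$
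By (9) and the Cauchy-Schwarz inequality,
$$\alpha N\le\mathbb E\langle v,Y\rangle+\mathbb E\langle v,X-Y\rangle\le N\Delta_L/\lambda+N\sqrt{2\beta\Delta_L}.$$
One of the last two terms is at least $\alpha N/2$. ∎

### C. Two Upper Bounds

**Lemma 4.** *If $0<\delta\le1$ and $\Phi(\delta)\le A^{-1/3}$, then*
$$\Delta(K)\lesssim\Phi(\delta)+\sqrt{\delta\Phi(\delta)\log A},$$
*and Algorithm 1 attains this bound as $L\to\infty$.*

*Proof.* Write $\Phi=\Phi(\delta)$. A fixed nonzero integer vector is not orthogonal to $(1,L,\dots,L^{d-1})$ for large $L$. By Weyl's criterion, the curves $\theta\mapsto(\theta,L\theta,\dots,L^{d-1}\theta)$ equidistribute modulo 1, and so $\Phi_L\to\Phi$.

Multiply (5) by $|q|^2$ and average over the unit circle. For large $L$,
$$\sum_{i\ge1}q_i^2+\frac1\delta\int|k_Lq|^2=e^{\Phi_L}-1\le2\Phi .\tag{10}$$
Let $P$ be the law of the array before overwriting. The $\nu_j$ are martingale differences as in (6). Thus $\mathbb Em_j=-\tau$ and $\mathbb Em_j^2\le2\Phi+\tau^2$.

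The chain rule and (4) give
$$\mathrm D(P\Vert\mu)\le N(2\Phi+\tau^2)/\sigma^2 .$$
Since $|m_j-\bar m_j|\le m_j^2/\sigma^2$, we also have
$$-\mathbb EX(j)=-\mathbb E\bar m_j\le\tau+(2\Phi+\tau^2)/\sigma^2 .$$
For large $A$ we have $\tau\le\sigma^2/2$, and (8) gives $J(P)\lesssim\Phi+\tau$.

By (6) and (10), clipping occurs at a given site with probability at most $2e^{-\sigma^4/(4\Phi)}\le A^{-4}$. At a site without clipping,
$$X(j)=-\tau+\sum_{i\ge0}q_i\nu_{j-i},\qquad q_0=1 .$$
On a window without clipping, $MX(z)+\tau$ therefore coincides with a fixed linear form in $\nu$. Its coefficients have squared norm at most $\int|k_Lq|^2\le2\delta\Phi$. By (6), this form exceeds $\tau$ with probability at most $A^{-4}$.

Each window is thus violated with probability at most $A^{-3}+A^{-4}$. Apply Lemma 1(b), and note that $1/A\lesssim\Phi$ by (3). ∎

To avoid the logarithm in Lemma 4, we need a nonlinear construction. The next lemma turns any short approximate description of the window sums into a bound on the loss.

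**Lemma 5.** *Let $0<s\le\eta\le\sigma^2/3$ and $As^2\ge36\,\sigma^{-2}\eta\log A$. Let $\mathbf X\sim\mu$. Suppose that for infinitely many $L$ there is a function $Z$ of $\mathbf X$ with $\mathrm H(Z)\le sN$ such that $u=\mathbb E[X\mid Z]$ satisfies*
$$\Pr\{|u(y)|>\eta\}\le A^{-4},\qquad\Pr\{|M(X-u)(y)|>s\}\le A^{-4}$$
*for all $y$. Then $\Delta(K)\lesssim s+1/A$.*

*Proof.* Put $\theta=3\eta/\sigma^2\le1$, and let $\bar u$ be $u$ clipped to $[-\eta,\eta]$. Independently at each site, keep the symbol with probability $1-\theta$. Otherwise redraw it from $\boldsymbol p_{m(y)}$, where
$$m(y)=-\bigl((1-\theta)\bar u(y)+2s\bigr)/\theta .$$
This is allowed because $|m(y)|\le\sigma^2$. The new array $\mathbf Y$, with law $P$, satisfies
$$\mathbb E[Y\mid\mathbf X]=(1-\theta)(X-\bar u)-2s .\tag{11}$$

*1) Distance.* Let $\mu_Z$ and $Q_Z$ be the laws of $\mathbf X$ and $\mathbf Y$ given $Z$. Then $\mathbb E\,\mathrm D(\mu_Z\Vert\mu)=\mathrm H(Z)$. Since $\mu$ is a product measure, $\mathrm D(\mu_Z\Vert\mu)$ dominates the sum of the KL distances of the marginals. Pinsker's inequality then gives
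$$\mathbb E\|u\|^2\le\mathrm H(Z)/2 .$$

For a fixed value of $Z$, the redrawing is a fixed channel. It maps $\mu_Z$ to $Q_Z$, and it maps $\mu$ to the product measure $\pi_Z=\prod_y\boldsymbol p_{\theta m(y)}$. By data processing,
$$\mathrm D(Q_Z\Vert\pi_Z)\le\mathrm D(\mu_Z\Vert\mu).$$
The inequality $\mathbb E_Qf\le\mathrm D(Q\Vert\pi)+\log\mathbb E_\pi e^f$ and (4) now give
$$\begin{aligned}
\mathrm D(Q_Z\Vert\mu)&=\mathrm D(Q_Z\Vert\pi_Z)+\mathbb E_{Q_Z}\log\frac{\pi_Z}\mu\\
&\le2\,\mathrm D(Q_Z\Vert\pi_Z)+\log\mathbb E_{\pi_Z}\frac{\pi_Z}\mu\\
&\le2\,\mathrm D(\mu_Z\Vert\mu)+\sigma^{-2}\sum_y(|u(y)|+2s)^2 .
\end{aligned}$$
Averaging over $Z$ and using convexity, we obtain $\mathrm D(P\Vert\mu)\lesssim sN$.

*2) Cost.* Given $\mathbf X$, the entries of $Y-\mathbb E[Y\mid\mathbf X]$ are independent and centered. They are bounded by 1 and have variance at most $\theta$. By Bernstein's inequality, their average over a window exceeds $s$ in absolute value with probability at most $2e^{-As^2/(3\theta)}\le2A^{-4}$.

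With (11) and the hypotheses, this shows that $MY(z)\in[-4s,0]$ except with probability at most $A^{-3}+3A^{-4}\le4A^{-3}$. Hence $-\mathbb E\langle\mathbf1,Y\rangle\le N(4s+4A^{-3})$. The claim follows from (8) and Lemma 1(b). ∎

### D. Proof of Proposition 1

By (3), Lemma 4 applies with $\delta=\varepsilon_K$ and gives the upper bound. In view of Lemma 2, it remains to show $\Delta(K)\gtrsim\delta/\log A$ for this $\delta$.

Let $G=M^*(\delta+MM^*)^{-1}M$. Its multiplier is $|\hat k|^2/(\delta+|\hat k|^2)$. Put $\varphi=\operatorname{tr}G/N$. The average of $\log(1+|\hat k|^2/\delta)$ over the frequencies of the torus tends to $\Phi(\delta)=\delta$. We have $1/\delta\lesssim A$ and
$$\log(1+x)\le\frac x{1+x}\bigl(1+\log(1+x)\bigr).$$
Therefore $\varphi\gtrsim\delta/\log A$ for large $L$.

Put $\gamma^2=\delta/(4\varphi\log A)$ and
$$g=\gamma(\delta+MM^*)^{-1}MX,\qquad h=\max\{g,-1\}.$$
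Each $g(z)$ is a linear form in $X$ whose coefficients have squared norm at most $\gamma^2\varphi/\delta=1/(4\log A)$. By (6), $\Pr\{g(z)\le-x\}\le A^{-8x^2}$, and integration gives $\mathbb E\|h-g\|^2\le NA^{-8}$.

Now $v=M^*h=\gamma GX+M^*(h-g)$, and $M^*$ is a contraction. Hence
$$\frac{\mathbb E\langle v,X\rangle}N\ge\gamma\sigma^2\varphi-A^{-4},\qquad\frac{\mathbb E\|v\|^2}N\le2\gamma^2\varphi+2A^{-8}.$$
Both $\gamma\varphi$ and $\gamma^2\varphi$ are $\gtrsim\delta/\log A\gtrsim1/(A\log A)$, so the error terms are negligible. The quantities $\gamma$ and $\varphi$ converge as $L\to\infty$, and Lemma 3 yields
$$\Delta(K)\gtrsim\min\{\gamma\varphi,\varphi\}\gtrsim\delta/\log A .\qquad∎$$

### E. Proof of Proposition 2

*1) Upper bound.* For a box with sides $a_1,\dots,a_d$,
$$|\hat k(\xi)|\le\prod_j\min\{1,1/(2a_j|\xi_j|)\}.$$
For $0<x<1$, the set $\{|\hat k|>x\}$ therefore has measure $\lesssim\log^{d-1}(e/x)/(Ax)$. For $\delta\le1$ it follows that
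$$\Phi(\delta)=\int_0^1\frac{2x}{\delta+x^2}\operatorname{meas}\{|\hat k|>x\}\,\mathrm dx\lesssim\frac{\log^{d-1}(e/\delta)}{A\sqrt\delta}.$$
Choose $\delta=A^{-2/3}(\log A)^{(2d-4)/3}$. Then $\Phi(\delta)$ and $\delta\log A$ are both $\lesssim A^{-2/3}(\log A)^{(2d-1)/3}$. Lemma 4 gives the claimed bounds, since $\log A\le2\log b$ when $d=2$.

*2) A system of test functions.* For an integer interval $I$ of length divisible by 4, let $\psi_I$ take the values $+1,-1,-1,+1$ on the four quarters of $I$ and vanish elsewhere. Let $\Psi_I(y)=\sum_{x\le y}\psi_I(x)$. Then $\Psi_I$ is supported on $I$, sums to zero, and is affine with slope $\pm1$ on each quarter. Moreover $|\Psi_I|\le|I|$ and $\|\Psi_I\|^2\asymp|I|^3$.

Call the intervals $[4^il,4^i(l+1))$ with $i\ge1$ *4-adic*, and let $L$ be a large power of 4. We claim that sums over 4-adic intervals satisfy
$$\Bigl\|\sum_Ic_I\Psi_I\Bigr\|^2\le2\sum_Ic_I^2|I|^3 .\tag{12}$$
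If $I'\subsetneq I$, then $\Psi_I$ is affine on $I'$ and $\Psi_{I'}$ sums to zero, so $|\langle\Psi_I,\Psi_{I'}\rangle|\le|I'|^3$. Let $F_i$ be the part of the sum with $|I|=4^i$, and put $E_i^2=\sum_{|I|=4^i}c_I^2|I|^3$. For $j\le i$, an interval of length $4^i$ contains $4^{i-j}$ intervals of length $4^j$. The Cauchy-Schwarz inequality therefore gives
$$|\langle F_i,F_j\rangle|\le4^{-|i-j|}E_iE_j .$$
Summing over $i$ and $j$ proves (12).

For a 4-adic rectangle $R=I\times I'$, put $\psi_R=\psi_I\otimes\psi_{I'}$ and $\Psi_R=\Psi_I\otimes\Psi_{I'}$. Take $K=[0,a)\times[0,b)$, and let $T_1,T_2$ be the shifts by $(a,0)$ and $(0,b)$. Then
$$M^*\psi_R=A^{-1}(1-T_1)(1-T_2)\Psi_R .$$
Applying (12) in each coordinate gives
$$\Bigl\|M^*\sum_Rc_R\psi_R\Bigr\|^2\lesssim A^{-2}\sum_Rc_R^2|R|^3 .\tag{13}$$
If $|I|\le a$ and $|I'|\le b$, the four translates of $\Psi_R$ have disjoint supports. In that case (7) gives
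$$\mathbb E|\langle M^*\psi_R,X\rangle|\asymp|R|^{3/2}/A .\tag{14}$$

*3) The Riesz product.* By Lemma 2, we may assume $a\ge64$. Choose $\rho=4^r$ with $A^{2/3}/4<\rho\le A^{2/3}$, and let
$$\mathcal I=\{i:a^{1/3}\le4^i\le a\}.$$
Then $|\mathcal I|\asymp\log a$. For $i\in\mathcal I$ we have $4\le4^i\le a$ and $4\le4^{r-i}\le b$. Define
$$f_i=\sum_R\operatorname{sign}\bigl(\langle M^*\psi_R,X\rangle\bigr)\,\psi_R ,$$
where $R$ runs over the 4-adic rectangles of shape $4^i\times4^{r-i}$, and $\operatorname{sign}0=1$. Thus $|f_i|=1$ everywhere. For a constant $\gamma\in(0,1/2]$, put
$$h=\prod_{i\in\mathcal I}(1+\gamma f_i)-1=\gamma\sum_if_i+\gamma^2\sum_{i<j}g_{ij},\qquad g_{ij}=f_if_j\prod_{i<l<j}(1+\gamma f_l).$$
The product is nonnegative, so $h\ge-1$.

Consider a 4-adic rectangle $R=I\times I'$ of shape $4^i\times4^{r-j}$ with $i<j$. On $R$ we have $f_i=\pm\psi_I(y_1)$ and $f_j=\pm\psi_{I'}(y_2)$, and each $f_l$ with $i<l<j$ is constant. Hence $g_{ij}=\sum_Rc_R\psi_R$ over the $N/|R|$ rectangles of this shape, with
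$$|c_R|\le(3/2)^{j-i},\qquad|R|=\rho\,4^{-(j-i)} .$$
By (14),
$$\mathbb E\langle M^*f_i,X\rangle\asymp\frac{N\sqrt\rho}A,\qquad\mathbb E|\langle M^*g_{ij},X\rangle|\lesssim\Bigl(\frac34\Bigr)^{j-i}\frac{N\sqrt\rho}A .$$
For a sufficiently small constant $\gamma$, the terms linear in $\gamma$ dominate, and
$$\mathbb E\langle M^*h,X\rangle\gtrsim N|\mathcal I|\sqrt\rho/A .$$

The functions $f_i$ and $g_{ij}$ all use different shapes of rectangles. By (13),
$$\|M^*h\|^2\lesssim\frac{N\rho^2}{A^2}\sum_{i\le j}\Bigl(\frac9{64}\Bigr)^{j-i}\lesssim\frac{N|\mathcal I|\rho^2}{A^2}.$$
Lemma 3 now gives
$$\Delta(K)\gtrsim|\mathcal I|\min\{\sqrt\rho/A,\ 1/\rho\}\asymp A^{-2/3}\log a .\qquad∎$$

### F. Proof of Proposition 3

Choose a power of two $r\asymp A^{(d+1)/(d(2d+1))}$, and put $\varepsilon=r^{-d}$. Then
$$\varepsilon\asymp A^{-(d+1)/(2d+1)},\qquad\varepsilon^2/r\asymp A^{-1-1/d}.\tag{15}$$
Let $L$ be a large multiple of $r$. Steps 1 and 2 prove (a), and step 3 proves (b).

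*1) Describing the window sums.* Let $k_z$ be the indicator of $z+K$ divided by $A$, so that $MX(z)=\langle k_z,X\rangle$. The hypothesis, the triangle inequality for symmetric differences, and (15) give
$$\|k_z-k_{z'}\|^2\lesssim\varepsilon^2|z-z'|/r .\tag{16}$$

Choose an integer $i_0$ with $2^{i_0}\asymp\log A$. Tile the torus by blocks of side $\ell=r2^{-i_0}$. Let $B$ be the orthogonal projection that averages over each block. Writing the variance within a block as a sum over pairs of sites gives
$$\|k_z-Bk_z\|^2\le\frac1{2\ell^d}\sum_{|x|_\infty<\ell}\|k_z-k_{z+x}\|^2\lesssim\frac{\varepsilon^2}{\log A}.\tag{17}$$

Put $F=MBX$. For $0\le i\le i_0$, let $\Gamma_i$ be the grid of spacing $r2^{-i}$, which has $2^{id}\varepsilon N$ points. Let $z_i$ denote $z$ rounded down to $\Gamma_i$. The description $Z$ consists of the nearest integers to
$$\frac{F(z)}\varepsilon\quad(z\in\Gamma_0)\qquad\text{and}\qquad\frac{F(z)-F(z_{i-1})}{\varepsilon2^{-i/4}}\quad(z\in\Gamma_i,\ 1\le i\le i_0).$$

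An integer random variable $V$ satisfies $\mathrm H(V)\lesssim\sqrt{\mathbb E|V|}$, by comparison with a geometric distribution. By (16), a quotient at level $i\ge1$ is a linear form in $X$ whose coefficients have squared norm $\lesssim2^{-i/2}$. By (6), its rounded value has entropy $\lesssim\exp(-c2^{i/2})$ for a constant $c>0$.

At level 0, list one value and then the differences along a spanning tree of neighbouring grid points. The first value has entropy $O(\log A)$. By (16), each difference has bounded entropy. For large $L$ we obtain
$$\mathrm H(Z)\lesssim\varepsilon N\Bigl(1+\sum_{i\ge1}2^{id}e^{-c2^{i/2}}\Bigr)\lesssim\varepsilon N .$$

*2) Applying Lemma 5.* By telescoping, $Z$ determines $F(z_{i_0})$ up to an error of at most $\frac\varepsilon2\sum_{i\ge0}2^{-i/4}\le4\varepsilon$. Put $R_z=MX(z)-F(z_{i_0})$ and $u=\mathbb E[X\mid Z]$. Then
$$|M(X-u)(z)|\le8\varepsilon+|R_z|+\bigl|\mathbb E[R_z\mid Z]\bigr| .$$
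By (16) and (17), the coefficients of $R_z$ have squared norm $\lesssim\varepsilon^2/\log A$. Take $s=C\varepsilon$ with a large constant $C$. Then $\mathrm H(Z)\le sN$, and (6) gives $\Pr\{|M(X-u)(z)|>s\}\le A^{-4}$.

The description $Z$ is a function of $BX$, and $\mathbb E[X\mid BX]=BX$ by exchangeability. Hence $u=\mathbb E[BX\mid Z]$. By (6), $\Pr\{|u(y)|>\eta\}\le A^{-4}$ for
$$\eta=2\sqrt{\ell^{-d}\log A}\asymp\sqrt\varepsilon\,(\log A)^{(d+1)/2}.$$
Since $d\ge2$, we have $A\varepsilon^{3/2}\gtrsim A^{1/10}$. All conditions of Lemma 5 therefore hold for large $A$, and $\Delta(K)\lesssim\varepsilon$.

*3) The converse for balls.* A ball of radius $n$ has $A\asymp n^d$ and satisfies the hypothesis of (a). By (15),
$$(r/n)^{d+1}\asymp\varepsilon,\qquad r/n^{d+1}\asymp\varepsilon^2 .$$
Tile the torus by cubes $Q$ of side $r$. Let $\phi_Q(y)=\psi_I(y_1)$ on $Q$, where $I$ is the first side of $Q$, and let $\phi_Q=0$ elsewhere. Put
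$$h=\sum_Q\operatorname{sign}\bigl(\langle M^*\phi_Q,X\rangle\bigr)\,\phi_Q ,$$
so that $|h|=1$ everywhere.

The value $A\,M^*\phi_Q(y)$ is the sum of $\phi_Q$ over the ball centered at $y$. Take $Q=[0,r)^d$, the point $x_0=(r/4,0,\dots,0)$, and a small constant $c>0$. Consider the centers $y$ for which $x_0-y$ has length within $cr$ of $n$ and makes an angle at most $c$ with the positive first axis. There are $\gtrsim n^{d-1}r$ of them. For each such center and all $x\in Q$,
$$|x-y|-n=x_1-r/4+O(cr+r^2/n).$$
The ball thus meets $Q$ in its first quarter, up to $O(c+r/n+1/r)\,r^d$ sites. For small $c$ and large $n$, this gives $A\,M^*\phi_Q(y)\ge r^d/8$. By (7),
$$\mathbb E\langle M^*h,X\rangle\gtrsim\frac N{r^d}\cdot\frac{r^d\sqrt{n^{d-1}r}}A\asymp\varepsilon N .\tag{18}$$

It remains to bound $\|M^*h\|$. The Fourier transform of the continuous ball, divided by its volume, is $O((n|\xi|)^{-(d+1)/2})$ by the standard Bessel function estimate. The union of the unit cubes centered at the points of $K$ differs from this ball by volume $O(n^{d-1})$. The transform of that union is
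$$A\hat k(\xi)\prod_j\frac{\sin\pi\xi_j}{\pi\xi_j},$$
and the product is bounded below on $[-1/2,1/2]^d$. Hence, on this cube,
$$|\hat k(\xi)|\lesssim(n|\xi|)^{-(d+1)/2}+1/n .$$

Let $T$ be the shift by $r/4$ in the first coordinate. Then $h=(1-T)(1-T^2)h_0$, where $h_0$ is the restriction of $h$ to the first quarters of the cubes. The multiplier of $M^*(1-T)(1-T^2)$ has modulus
$$\lesssim|\hat k(\xi)|\min\{1,r|\xi|\}^2\lesssim(r/n)^{(d+1)/2}+1/n\lesssim\sqrt\varepsilon .$$
The last two steps use $d\le3$, which gives $(d+1)/2\le2$ and $n^{-2}\lesssim\varepsilon$. Since $\|h_0\|^2\le N$, we obtain $\|M^*h\|^2\lesssim\varepsilon N$. Together with (18), Lemma 3 gives $\Delta(K)\gtrsim\varepsilon$. ∎

## References

[1] G. Böcherer, F. Altenbach, M. Malsbender, and R. Mathar, "Writing on the facade of RWTH ICT Cubes: Cost constrained geometric Huffman coding," arXiv:1106.5675, 2011.

[2] T.-Y. Wu, A. Tandon, L. R. Varshney, and M. Motani, "Skip-sliding window codes," arXiv:1711.09494, 2017.

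[3] T. T. Nguyen, K. Cai, and K. A. S. Immink, "Efficient design of subblock energy-constrained codes and sliding window-constrained codes," arXiv:2009.09558, 2020.

[4] O. Elishco, T. Meyerovitch, and M. Schwartz, "Encoding semiconstrained systems," arXiv:1601.05594, 2016.

[5] M. Qin, E. Yaakobi, and P. H. Siegel, "Time-space constrained codes for phase-change memories," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] T. T. Nguyen, K. Cai, H. M. Kiah, K. A. S. Immink, and Y. M. Chee, "Two-dimensional RC/SW constrained codes: Bounded weight and almost balanced weight," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[7] Zs. Nagy and K. Zeger, "Asymptotic capacity of two-dimensional channels with checkerboard constraints," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[8] J. Beck and W. W. L. Chen, *Irregularities of Distribution*. Cambridge University Press, 1987.

[9] G. Halász, "On Roth's method in the theory of irregularities of point distributions," in *Recent Progress in Analytic Number Theory*, vol. 2. Academic Press, 1981.

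[10] V. N. Temlyakov, "An inequality for trigonometric polynomials and its application for estimating the entropy numbers," *J. Complexity*, vol. 11, 1995.

[11] M. Talagrand, "The small ball problem for the Brownian sheet," *Ann. Probab.*, vol. 22, 1994.

[12] J. Justesen, "Information rates and power spectra of digital codes," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[13] R. W. Floyd and L. Steinberg, "An adaptive algorithm for spatial greyscale," *Proc. SID*, vol. 17, 1976.

[14] J. Claerbout, "Multidimensional recursive filters via a helix," *Geophysics*, vol. 63, 1998.

[15] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[16] J. Kuelbs and W. V. Li, "Metric entropy and the small ball problem for Gaussian measures," *J. Funct. Anal.*, vol. 116, 1993.

[17] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geom. Funct. Anal.*, vol. 6, 1996.

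[18] P.-M. Samson, "Concentration of measure inequalities for Markov chains and Φ-mixing processes," *Ann. Probab.*, vol. 28, 2000.
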